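\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\CF}{\operatorname{CF}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathbf B}
\newcommand{\X}{\mathbf X}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
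\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{Contextual Fraction on Fixed Templates:\\
Dichotomies for Boolean, Primitive, and Positive Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix finitely many rational probability tables with matching one-variable
marginals. An instance places these tables on tuples of variables. It is
noncontextual when one global distribution has all of them as marginals. We
classify the complexity of this problem for three classes of templates, with
no restriction on arity.

For every Boolean template, either Gaussian elimination decides
noncontextuality, or it is NP-hard to distinguish contextual fraction zero
from contextual fraction at least a positive constant. The criterion is
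explicit and decidable. For one-sorted templates with strictly positive tables
over any finite domain, the tractable templates are the mixtures of
independent, identically distributed laws, and all others have such a gap.

For templates whose symmetry group is primitive on each sort, we also classify
the value. Every rational threshold is in P or NP-complete with a constant gap.
Either the contextual fraction is NP-hard to approximate within some additive
constant, or it is computable in polynomial time and
\[
\CF(\X)=\max_c\ \mu_c(\text{events at $c$ with no global extension}).
\]
In all three classes, a single instance that is contextual without being
logically contextual makes noncontextuality NP-complete. Templates outside
these classes are not classified.
\end{abstract}

\section{Introduction}

The noncontextual fraction $\NCF=1-\CF$ of an empirical model is the largest
mass of a global subdistribution lying beneath its local tables \cite{ABM}.
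One obstruction to $\NCF=1$ is visible in the supports: a possible local event
may belong to no supported global assignment. This is logical contextuality
\cite{AB}, the mechanism of Hardy's paradox \cite{Hardy}. A model can also be
contextual although every event extends, because its probabilities violate a
Bell-type inequality.

With the tables as part of the input, deciding noncontextuality is NP-complete
\cite{Pitowsky}. We ask which \emph{fixed} tables make it hard, as Schaefer's
theorem \cite{Schaefer} does for fixed Boolean relations. Supports do not
settle this question. Strictly positive tables forbid no assignment, yet they
can be hard. In the classes treated here, tractability forces every
obstruction to be of Hardy's kind.

\paragraph{Relation to Katende's packing papers.}
Katende \cite{Katende} identifies $\NCF$ with a packing of homomorphisms and
reduces the packing under a group transitive on each sort. That paper proves
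hardness for uniform $\mathrm{NAE}_3$ and for two gated templates, and its
Open Problem~9.2 asks which orbit-balanced templates are tractable. We give the
complexity classification when the group is primitive on each sort. This
covers all transitive templates on domains of prime size, and the
$\mathrm{NAE}_3$, switch, and colouring templates of \cite{Katende}. The
gain-graph paper \cite{Gain} gives an exact algorithm for permutation
constraints.

\subsection{Theorem-level contributions}

All templates are finite, rational, and balanced, and a scope may repeat a
variable.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.7em]
\item \textbf{All Boolean templates.}
Noncontextuality is in P for the \emph{affine mixtures} of
Definition~\ref{def:affine}. For every other Boolean template it is
NP-complete with a constant gap (Theorem~\ref{thm:boolean}). No symmetry is
assumed.

\item \textbf{All thresholds under primitive symmetry.}
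Over any finite domains with primitive symmetry, each rational threshold
problem $\NCF\ge q$ is in P or NP-complete with a constant gap
(Theorem~\ref{thm:primitive}). The value is NP-hard to approximate, or is
computable in polynomial time and given by the formula in the abstract
(Corollary~\ref{cor:value}).

\item \textbf{Strictly positive tables.}
With one sort and any finite domain, noncontextuality is trivial if the tables
have a common de Finetti representation. Otherwise it is NP-complete with a
constant gap (Theorem~\ref{thm:positive}).
\end{enumerate}

The proofs share one mechanism. We write down a family of reductions from gap
three-colouring. If all of them fail, their failures converge to a
\emph{rounding}: a map on joint distributions that preserves the constraints.
This rounding strictly contracts imperfect correlations, and an idempotent
rounding obtained from it removes them, conditionally on one global random
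parameter. Only functional dependencies survive, and these can be handled
algebraically.

\subsection{Results used without proof, and earlier ideas}

Besides standard probability and Hilbert-space facts, we use the packing
formula of \cite{Katende} and the following theorems.

\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item There is $\gamma>0$ such that it is NP-hard to distinguish
three-colourable graphs from \emph{$\gamma$-far} graphs, in which every
three-colouring leaves at least a $\gamma$ fraction of the edges monochromatic
\cite{Petrank}.
\item A nonempty compact Hausdorff semigroup in which every map $x\mapsto xy$
is continuous contains an idempotent \cite{Ellis}.
\item For all $m,L,M\ge1$ there is $Q$ such that every $M$-colouring of
$\{0,\dots,Q\}^m$ has a monochromatic subset $a+d\{0,\dots,L\}^m$ with $d\ge1$
(Gallai; see \cite{GRS}).
\item For a finite set $H$, an integer $d$, and $\varepsilon>0$, and for all
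large $n$, every subset of $H^n$ of density at least $\varepsilon$ contains a
$d$-dimensional combinatorial subspace \cite{FK,Polymath}. This is the set of
all substitutions in a word in which $d$ distinct wildcards occur.
\item The CSP of a finite structure is in P if the structure has a polymorphism
satisfying $S(x,y,x,z,y,z)=S(y,x,z,x,z,y)$ \cite{Bulatov,Zhuk,Siggers}. The
many-sorted case follows by giving $S$ a constant value on mixed-sort arguments.
\end{enumerate}

Extension of local assignments is studied in \cite{AGK,HamJackson}.
Finite-valued CSPs, classified in \cite{TZ}, optimize a sum of costs over one
assignment. Neither theory prescribes the distribution at each constraint.

Several ideas below have precedents. Roundings resemble canonical functions
\cite{BP}. The link between tractability and decay of influences or
correlations appears in \cite{KS,BCR}. Representing couplings by operators goes
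back to work such as \cite{Neretin}. The reduction combines identification of
long-code minors \cite{BBKO} with the random colour permutation of \cite{GMW},
and its analysis contains an argument in the style of \cite{FKN}.
Lemma~\ref{lem:sum} is a Ramsey argument of a kind known in multiparty
communication \cite{CFL,CKKSTT}.

For the single template $\mathrm{NAE}_3$, a constant gap also follows from the
gap transfer in \cite{Katende} and the colouring hardness announced in
\cite{OpenAI}. We do not use that result.

\subsection{Relation to $\mathsf P$ versus $\mathsf{NP}$}

The theorems are unconditional, and hardness is under deterministic many-one
reductions. The hypothesis $\mathsf P\ne\mathsf{NP}$ is needed only to make the
easy and hard cases disjoint.

\section{Thresholds and roundings}

A \emph{template} has finitely many sorts $s$, finite domains $B_s$ of size at
least two, and rational distributions $\pi_s$ of full support. It also has
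finitely many rational tables $\mu_R$. The table $\mu_R$ has support $R$ and has
marginal $\pi_s$ at each coordinate of sort $s$. Every sort occurs in a table.
The supports form a relational structure $\B$.

An instance $\X$ is a nonempty list of constraints $c=(R,\mathbf x)$, and
$\mu_c:=\mu_R$. We write $\NCF(\X)$ for the noncontextual fraction of its
occurrence lift. Let $q\in(0,1]$. By \cite[Proposition~2.3]{Katende},
$\NCF(\X)\ge q$ exactly when some random assignment $h$ satisfies
\[
\operatorname{law}(h(c))\le\mu_c/q\qquad\text{for every constraint }c.
\]
Call such an $h$ a \emph{$q$-solution}. For rational $q$, a basic feasible
solution of this linear system is an NP certificate. Put
\[
\Ext_c(\X):=\{h(c):h\in\Hom(\X,\B)\},\qquad
\ext(\X):=\min_c\mu_c(\Ext_c(\X)).
\]
Then $\NCF(\X)\le\ext(\X)$, and logical contextuality means $\ext(\X)<1$.

\begin{definition}[Hard threshold]
A rational $q\in(0,1]$ is \emph{hard} if, for some $\delta>0$, it is NP-hard to
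distinguish $\NCF(\X)\ge q$ from $\NCF(\X)\le q-\delta$.
\end{definition}

Fix a rational $q$ and a finite group $\Gamma$ that acts on each domain and
preserves every table. Throughout, we assume that
\begin{equation}\label{eq:standing}
\text{$\Gamma$ is transitive on each sort, or $\Gamma$ is trivial and $q=1$.}
\end{equation}

\subsection{Roundings and their random processes}

For a finite sorted set $V$, write $B^V$ for the product of its domains. A law
on $B^V$ is \emph{balanced} if its one-variable marginals are the $\pi_s$.

\begin{definition}[Rounding]
A \emph{rounding} $\Phi$ maps each balanced law on each $B^V$ to a
$\Gamma$-invariant balanced law on $B^V$, subject to two conditions.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $\Phi$ commutes with deleting, duplicating, and renaming coordinates.
\item If $\sigma\le\mu_R/q$, then $\Phi(\sigma)\le\mu_R/q$.
\end{enumerate}
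\end{definition}

A rounding need not be continuous. The set of roundings is compact under
pointwise convergence and closed under composition, and
$\Psi\mapsto\Psi\circ\Phi$ is continuous for each $\Phi$.

Let $\Omega=[0,1]$ with Lebesgue measure. A \emph{source variable} of sort $s$
is a map $x:\Omega\to B_s$ of law $\pi_s$, taken modulo null sets. By (R1) and
Kolmogorov's theorem, a rounding defines a random process $(F(x))_x$ such that
\[
\operatorname{law}(F(a))=\Phi(\operatorname{law}(a))
\]
for every finite tuple $a$ of source variables. The measure-preserving
automorphisms of $\Omega$ preserve the law of the process. They therefore act
isometrically on its $L^2$ space $\HH$.

For a finite-valued map $a$ on $\Omega$, let $\HH_a$ consist of the vectors fixed
by every automorphism fixing $a$. Maps with the same law $\alpha$ are conjugate,
so their spaces are canonically copies of one space $\HH_\alpha$. Write $u(a)$
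for the copy of $u\in\HH_\alpha$. A coupling $\sigma$ of $\alpha$ and $\beta$
defines a contraction $K_\sigma:\HH_\beta\to\HH_\alpha$ by
\[
\ip{u}{K_\sigma v}=\ip{u(a)}{v(b)},\qquad \operatorname{law}(a,b)=\sigma.
\]
We also regard $\sigma$ as a Markov operator $L^2(\beta)\to L^2(\alpha)$. This
defines products and adjoints of couplings, and $K_{\sigma^*}=K_\sigma^*$.

\begin{lemma}[Multiplicativity]\label{lem:mult}
$K_\sigma K_\tau=K_{\sigma\tau}$.
\end{lemma}

\begin{proof}
Realize $\sigma$ by $(a,b)$. Take $c_1,\dots,c_n$ conditionally independent of
one another and of $a$ given $b$, with each $(b,c_i)$ of law $\tau$. Put
$w=\frac1n\sum_i v(c_i)$. Then $\ip{u(a)}w=\ip u{K_{\sigma\tau}v}$, and the
projection of $w$ to $\HH_b$ is $(K_\tau v)(b)$.

If $g$ fixes $b$, then $gw$ is the average over another family that is i.i.d.\
given $b$. Choose a third such family conditionally independent of both. It
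forms an exchangeable $2n$-tuple with each, so its average is within
$2\|v\|/\sqrt n$ of both $w$ and $gw$. The projection of $w$ to $\HH_b$ lies in
the closed convex hull of the vectors $gw$. It is therefore within
$4\|v\|/\sqrt n$ of $w$. Let $n\to\infty$.
\end{proof}

The \emph{components} of $\sigma$ are those of the bipartite graph on
$\supp\alpha\sqcup\supp\beta$ with edge set $\supp\sigma$. A coupling is
\emph{connected} if it has one component. A \emph{component class} is the convex
set of all couplings with given marginals and given components.

\begin{lemma}[Continuity on a component class]\label{lem:cont}
On each component class, $\sigma\mapsto K_\sigma$ is norm-continuous. Hence
$\Phi$ is continuous on each component class of couplings of two balanced laws.
\end{lemma}

\begin{proof}
Let $\Pi$ be the self-coupling of $\beta$ that resamples within components. Put
$N_\rho=\rho I+(1-\rho)\Pi$. Since $N_\rho N_{\rho'}=N_{\rho\rho'}$, each
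$K_{N_\rho}$ is a positive contraction. Every positive contraction $A$ satisfies
$\|A^n(1-A)\|\le1/n$.

Fix $\sigma$. There are $l\ge1$ and $\rho\in(0,1)$ such that, for all $\tau$ near
$\sigma$ in its class, $(\tau^*\tau)^l\ge(1-\rho)\Pi$ entrywise. Thus
$(\tau^*\tau)^l=SN_\rho$ for the coupling
$S=((\tau^*\tau)^l-(1-\rho)\Pi)/\rho$. Put $A=K_{N_{\rho^{1/n}}}$. If $\|v\|\le1$
and $w=(1-A)v$, Jensen's inequality gives
\[
\|K_\tau w\|^{2l}\le\ip w{(K_\tau^*K_\tau)^lw}\le\|A^nw\|\le1/n.
\]
So $K_\tau A$ approximates $K_\tau$ uniformly near $\sigma$. It suffices to prove
that $K_\tau A\to K_\sigma A$ as $\tau\to\sigma$, for fixed $n$.

Given $m$, put $\theta=1-\rho^{1/(nm)}$ and $C=K_{N_{1-\theta}}$, so that $A=C^m$.
For $\tau$ close to $\sigma$, realize the two couplings as $(a,b)$ and $(a,b')$
with $\Pr[b\ne b']$ at most $\theta$ times the least positive mass of $\beta$.
Enlarge $\{b\ne b'\}$ to a set of measure $\theta$ on which $b$, and hence $b'$,
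has conditional law $\beta$. The values $b,b'$ always lie in the same component.
Resampling within that component on the enlarged set gives $b''$ such that
$(b,b'')$ and $(b',b'')$ both have law $N_{1-\theta}$. Now
\[
\|(Av)(b)-(Av)(b'')\|^2=2\ip{Av}{(1-C)Av}\le2/m,
\]
and likewise for $b'$. Hence $\|(K_\sigma-K_\tau)A\|\le2\sqrt{2/m}$.

Finally, the entries of $\Phi(\sigma)$ are the numbers $\ip u{K_\sigma v}$, where
$u,v$ are indicators of values of $F(a),F(b)$.
\end{proof}

\subsection{Contraction of correlations}

Fix a sort and consider self-couplings of $\pi=\pi_s$. Let $I$ be the identity
coupling and $J$ the product coupling. Write $\preceq$ for the semidefinite
order, and put
\[
W_r:=(1-r)W+rI .
\]
A coupling $W\succeq0$ satisfies $J\preceq W$. It is connected exactly when
$W\preceq J_\rho$ for some $\rho<1$.

Call $\varphi:B_s\to\R$ \emph{linear for $\Phi$} if
$\rho\mapsto\ip\varphi{\Phi(J_\rho)\varphi}$ is affine and nonconstant on $[0,1]$.

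\begin{lemma}[Contraction and its equality case]\label{lem:contract}
Let $0\preceq W\preceq T$ be connected couplings, and let $0<r<1$. Then
\[
0\preceq\Phi(W)\preceq\Phi(T),\qquad \Phi(W_r)\preceq\Phi(W)_r .
\]
If the two sides of the last inequality have the same quadratic form at
$\varphi$, and $\ip\varphi{\Phi(W)\varphi}<\|\varphi\|^2$, then $\varphi$ is
linear for $\Phi$.
\end{lemma}

\begin{proof}
View $z\in B_s^n$ as a step function on $n$ equal intervals. Change it on a set
of least possible measure to obtain a source variable $x_z$, and put
$f_n(z)=\varphi(F(x_z))$. If $(z,z')$ has law $U^{\otimes n}$, then
$\operatorname{law}(x_z,x_{z'})\to U$ in probability. For connected $U$,
Lemma~\ref{lem:cont} gives
\begin{equation}\label{eq:product}
\ip\varphi{\Phi(U)\varphi}=\lim_n\E\ip{f_n}{U^{\otimes n}f_n},
\qquad \E\|f_n\|^2=\|\varphi\|^2 .
\end{equation}
Symmetric couplings have symmetric images by (R1). The first assertion now
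follows from $0\preceq W^{\otimes n}\preceq T^{\otimes n}$.

Expand $f_n$ in a product eigenbasis of $W$. A basis function of degree $d$
contributes its weight times $\prod_{i=1}^d(\lambda_i+(1-\lambda_i)r)$, where
$0\le\lambda_i\le\lambda<1$ and $\lambda$ depends only on $W$. Thus
$\E\ip{f_n}{W_r^{\otimes n}f_n}=\sum_j c_{n,j}r^j$ with $c_{n,j}\ge0$. Convexity
in $r$ gives the second assertion.

Equality forces $\sum_{j\ge2}c_{n,j}\to0$. A basis function of degree at least
two gives at least $(1-\lambda)^2$ of its weight to this sum. So the weight in
degrees at least two tends to zero. By \eqref{eq:product},
$\ip\varphi{\Phi(J_\rho)\varphi}$ is affine on $[0,1]$. It is nonconstant because
$\Phi(J)\preceq\Phi(W)$.
\end{proof}

\section{Hardness, or a rounding without linear functions}

\begin{theorem}[The basic alternative]\label{thm:alternative}
If $q$ is not hard, there is a rounding $\Phi_0$ for which no function on any
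sort is linear.
\end{theorem}

\subsection{The reductions and their limit}

Put $k=\max_s|B_s|$. Let $N$ range over large factorials, so that every fixed
divisibility condition eventually holds. Let $G$ be a graph. A \emph{label} of
an edge is one of the six proper three-colourings of its endpoints. A
\emph{block} is a $k$-tuple of edges, and its \emph{cells} are the $6^k$ tuples of
labels. A \emph{state} is an $N$-tuple of blocks. It has $n=N6^k$ cells. A
\emph{word} of sort $s$ in a state maps its cells to $B_s$ and has empirical law
exactly $\pi_s$.

The instance $\X_N(G)$ has one variable for each word in each state. Impose $R$
on every tuple of words in one state whose joint empirical law is at most
$\mu_R/q$. Then identify variables as follows. Suppose that two states differ
only in one edge of one block. Identify a word of the first with a word of the
second if
\begin{itemize}
\item they agree on all other blocks; and
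\item on the changed block they are the same function of the other $k-1$ labels
and of the colour of the vertex common to the two edges, if there is one.
\end{itemize}
For fixed $N$, this construction takes polynomial time.

Suppose that $G$ has a proper three-colouring. Apply $k$ independent uniform
colour permutations to it, and choose $j\in[N]$ uniformly. In each state,
evaluate all words at the cell of block $j$ whose $i$th label comes from the
$i$th colouring. This respects the identifications and evaluates each state at
a uniform cell. Therefore $\NCF(\X_N(G))\ge q$.

Now assume that $q$ is not hard. By (T1), for every large $N$ there is a
$\gamma$-far graph $G_N$ with $\NCF(\X_N(G_N))>q-1/N$. Take a $(q-1/N)$-solution
and average it over $\Gamma$. Let $F_N$ be its restriction to an independent
uniform state, with the cells of each block numbered arbitrarily.

For a rational balanced law $\sigma$, let $\Phi_N(\sigma)$ be the law of $F_N$ on
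a uniform tuple of words with empirical law $\sigma$. Pass to a subsequence on
which all these laws converge, and call the limit $\Phi_0(\sigma)$. Conditions
(R1) and (R2) hold on rational laws. The outputs are balanced by
\eqref{eq:standing}: either $\Gamma$ is transitive, or $q=1$ and
$\Phi_0(\mu_R)=\mu_R$.

To treat real laws, choose for each finite $P\subseteq\R$ and $\varepsilon>0$ a
$\Q$-linear map $\lambda:\R\to\Q$ that fixes $1$ and moves each element of $P$ by
less than $\varepsilon$. For fixed $\sigma$, the entrywise image $\lambda\sigma$
is eventually a rational balanced law. It eventually satisfies each inequality
$\lambda\sigma\le\mu_R/q$ that $\sigma$ satisfies. Also, $\lambda$ commutes with
the operations in (R1). Hence the limit of $\Phi_0(\lambda\sigma)$ along one
cofinal ultrafilter extends $\Phi_0$ to a rounding.

\subsection{Exclusion of linear functions}

\begin{proof}[Proof of Theorem~\ref{thm:alternative}]
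Suppose that $\ip\varphi{\Phi_0(J_\rho)\varphi}=w_0+w_1\rho$ on $[0,1]$, with
$w_1>0$, for some $\varphi:B_s\to\R$. Put $\Lambda=\varphi(B_s)$ and
$\xi=\varphi\circ F_N$. Constants below do not depend on $N$.

A \emph{pattern} maps the cells of a block to $B_s$. The \emph{profile} $M_j$ sends
a pattern to the mean of $\xi$ over the words having that pattern on block $j$.
Choose $\eta>0$ such that distinct elements of $\Lambda-\Lambda$ differ by more
than $2\eta$. Write $\osc$ for maximum minus minimum. A \emph{model} of $M_j$ is a
$\Lambda$-valued function $A$ of the pattern that depends on fewer than $k$ cells
and has $\osc(M_j-A)\le\eta$. By the choice of $\eta$,
\begin{equation}\label{eq:unique}
\osc(A-A')\le2\eta\ \Longrightarrow\ A-A'\text{ is constant}
\end{equation}
for $\Lambda$-valued functions on any set. Thus all models of $M_j$ have the same
essential cells. Let $\rk_j$ be their number, and put $\rk_j=\infty$ if there is
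no model.

\medskip\noindent
\emph{Step 1. With probability $1-o(1)$ all ranks are finite. With probability
bounded away from zero, some rank is positive.}

Let $(x,x')$ be a random pair of words, independent of $F_N$, whose law is
invariant under permutations of all cells. Suppose that the words differ in
$o(n)$ cells with probability $1-o(1)$. We claim that
\begin{equation}\label{eq:stable}
\E(\xi(x)-\xi(x'))^2=o(1).
\end{equation}
Fix a rational $\theta\in(0,1)$. Enlarge the disagreement set to $\theta n$ cells on
which $x$ has empirical law $\pi$. Define $x''=x$ off these cells. On them, make
$x''$ constant on the disagreement set, and complete it so that $(x,x'')$ has
empirical law $J$ there. The words $x,x'$ have equal letter counts on their
disagreement set. Hence $(x,x'')$ and $(x',x'')$ both have overall empirical law
$J_{1-\theta}$. Choose $x''$ uniformly among all words with this property. Each
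pair is then uniform with that empirical law. The left side of
\eqref{eq:stable} is thus at most $8w_1\theta+o(1)$, which proves the claim.

For $z$ of law $\pi^{\otimes n}$, let $x(z)$ be a uniformly chosen nearest word,
using a seed independent of $z$. Put $f=\xi(x(z))$, and let $\bar f$ be its mean
over the seed. Let $(z,z')$ have law $J_\rho^{\otimes n}$, with $\rho$ rational,
and use independent seeds. With probability $1-o(1)$, changing $o(n)$ cells of
$x(z')$ gives the pair empirical law exactly $J_\rho$. Make a shortest such
change uniformly at random. By \eqref{eq:stable},
\[
\sum_d\rho^d\,\E\|\bar f_d\|^2\to w_0+w_1\rho,\qquad \E f^2\to w_0+w_1,
\]
where $\bar f_d$ is the part of degree $d$. Take $\rho=0,\frac12,1$, and put
$\ell=\bar f_0+\bar f_1$. We obtain $\E(f-\ell)^2\to0$ and $\E\Var_z\ell\to w_1$.
So there are $\varepsilon_N\to0$ such that $\|f-\ell\|_2\le\varepsilon_N$ with
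probability $1-o(1)$ over $F_N$.

Fix such an $F_N$ and a block $j$. Let $\ell_j$ be the sum of the terms of $\ell$
on that block. Every pattern has probability bounded below. We can therefore fix
the seed and the other cells so that $|f-\ell|=O(\varepsilon_N)$ at every
pattern. This gives a $\Lambda$-valued $A$ with
$\osc(A-\ell_j)=O(\varepsilon_N)$. There are only finitely many possible $A$, so
for large $N$ the function $A$ is a sum of one-cell functions. A sum with $r$
essential cells takes at least $r+1$ values. Hence $A$ depends on fewer than $k$
cells.

The word $x(z)$ is uniform and agrees with $z$ on block $j$ with probability
$1-o(1)$. Thus $\osc(M_j-\ell_j)=o(1)$ uniformly in $j$, and $A$ is a model.

If every rank is zero, every $\ell_j$ has oscillation $O(\varepsilon_N)$. If also
$\Var_z\ell\ge w_1/2$, the Berry--Esseen theorem makes $\ell$ asymptotically
Gaussian. This is incompatible with $\|f-\ell\|_2\to0$, since $f$ is
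$\Lambda$-valued. Finally, $\Var_z\ell$ is bounded, so it is at least $w_1/2$ with
probability bounded away from zero. This proves Step~1.

\medskip\noindent
\emph{Step 2. The number of infinite ranks is always $O(1)$.}

If $\rk_j=\infty$, then $\osc M_j>\eta$. So, for a uniform word, the covariance of
$\xi$ with the indicator of some pattern on block $j$ is bounded away from zero
in absolute value. For a fixed pattern, the indicators on different blocks have
covariance $O(1/N)$. Their covariance matrix thus has bounded norm. The squares
of their covariances with $\xi$ therefore have bounded sum. Summing over the
finitely many patterns proves Step~2.

\medskip\noindent
\emph{Step 3. For every $j$ and $1\le r<k$,
$\Pr[\rk_j=r]\le(k/\gamma)\Pr[\rk_j>r]$.}

Fix the assignment to $\X_N(G_N)$ and a state with $\rk_j=r$. Any $r$ distinct
tuples are distinguished by at most $r-1$ coordinates. So, for some $i$, deleting
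the $i$th label is injective on the essential cells. Let $S$ be their image.
Consider the \emph{line} of states obtained by varying the $i$th edge of block $j$.

By the identifications, all profiles on this line agree on patterns that ignore
the $i$th label. Here corresponding patterns have equal letter counts, so they
have the same completions on the other blocks. By \eqref{eq:unique}, any model on
the line, restricted to these patterns, has essential set $S$. Every state on the
line therefore has rank at least $r$. If its rank equals $r$, exactly one
essential cell lies above each element of $S$.

Fix one element of $S$. For each state of rank $r$ on the line, the cell above it
gives a label of the varying edge. Suppose that two such edges share a vertex
$v$. Their profiles agree on all patterns that use the $i$th label only through
the colour of $v$. By \eqref{eq:unique}, the two restricted models have the same
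essential set. Hence the two labels give $v$ the same colour.

One three-colouring thus properly colours all edges of rank $r$ on the line.
Since $G_N$ is $\gamma$-far, at least a $\gamma$ fraction of the line has larger
rank. Lines with the same $i$ are disjoint, and summing over $i$ proves Step~3.

\medskip
Step~3 gives $\Pr[\rk_j\ge1]\le(1+k/\gamma)^k\Pr[\rk_j=\infty]$. Sum over $j$. The
left side is bounded away from zero by Step~1. The right side tends to zero by
Steps~1 and~2. This is a contradiction.
\end{proof}

\section{Conditional independence and positive templates}

Call a sort \emph{simple} if $\Phi(J)$ is connected or equal to $I$ for every
rounding $\Phi$. By Lemma~\ref{lem:contract}, the same then holds for $\Phi(W)$
whenever $W\succeq0$ is connected. A sort with no nontrivial $\Gamma$-invariant
partition is simple, because the components of $\Phi(J)$ give an invariant
partition.

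The operator $K_J$ is the projection onto the vectors fixed by all automorphisms.
Let $p_s(b)$ be this projection of the indicator of $F(x)=b$, for $x$ of sort
$s$. Then $p=(p_s)_s$ is a random family of probability vectors. It does not
depend on the choice of $x$.

\begin{theorem}[Decoupling]\label{thm:decouple}
Suppose that every sort is simple and $q$ is not hard. There is a rounding
$\Phi=\Phi\circ\Phi$ such that
\begin{equation}\label{eq:decouple}
\Pr[F(x)=b\mid F(a),p]=p_s(b)
\end{equation}
whenever the coupling of the tuple $a$ with the source variable $x$ of sort $s$
is connected.
\end{theorem}

\begin{proof}
The roundings $\Psi\circ\Phi_0$ form a compact semigroup. By (T2), it contains an
idempotent $\Phi=\Psi\circ\Phi_0$.

Let $T\succeq0$ be connected, and put $W=\Phi(J)$ and $U=\Phi(T)$. We show that
$U=W$. Lemma~\ref{lem:contract} gives $W\preceq U\preceq W_\rho$ for some
$\rho<1$. If $W=I$, we are done. Otherwise $W$ and $U$ are connected. Let $r$ be
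least with $U\preceq W_r$, and suppose that $r>0$.

Put $W'=\Phi_0(W)$ and $U'=\Phi_0(U)$. Since $\Psi(W')=W\ne I$, the coupling $W'$
is not $I$, and so it is connected. We have
$0\preceq U'\preceq\Phi_0(W_r)\preceq W'_r$. No function is linear for $\Phi_0$,
so the last inequality is strict at every nonzero function of mean zero. By
finite dimensionality, $U'\preceq W'_{r'}$ for some $0<r'<r$. Applying $\Psi$ gives
$U\preceq W_{r'}$, a contradiction.

Now let $\sigma$ be the law of $(a,x)$, and let $v$ be the indicator of $F(x)=b$.
The coupling $\sigma^*\sigma\succeq0$ is connected, so
\[
\|K_\sigma(v-p_s(b))\|^2=\ip v{K_{\sigma^*\sigma}v}-\ip v{K_Jv}=0.
\]
Every bounded function of $(F(a),p)$ lies in $\HH_a$. This proves
\eqref{eq:decouple}.
\end{proof}

In particular, for independent source variables $y_1,y_2,\dots$ of sort $s$, the
values $F(y_i)$ are i.i.d.\ given $p$. Their empirical laws converge to $p_s$.

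\begin{theorem}[Dichotomy for positive templates]\label{thm:positive}
Consider a template with one sort, in which every table has full support.
Suppose that there is a random probability vector $p$ with
$\mu_R=\E\,p^{\otimes r}$ for every table $\mu_R$, where $r$ is its arity. Then
an instance is noncontextual exactly when no scope repeats a variable. If there
is no such $p$, the threshold $1$ is hard.
\end{theorem}

\begin{proof}
Given $p$, sample all variables independently from it. This is a $1$-solution if
no scope repeats a variable. A repetition makes some positive event impossible.

Conversely, suppose that $1$ is not hard, and take $\Gamma$ trivial. We may assume
that some table has arity at least two, since otherwise $p=\pi$ works. Every
rounding fixes every table. If $\Phi(J)$ were disconnected, some nonconstant
$\varphi$ would satisfy $\ip\varphi{\Phi(J)\varphi}=\|\varphi\|^2$. The vector
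$\varphi(F(x))$ would be invariant, and hence the same for all $x$. This
contradicts the full support of $\Phi(\mu_R)=\mu_R$. The sort is therefore simple.

Under $\mu_R$, each coordinate is connected to the tuple of earlier coordinates.
Theorem~\ref{thm:decouple} gives $\mu_R=\Phi(\mu_R)=\E\,p^{\otimes r}$.
\end{proof}

\section{Circuits and the Boolean dichotomy}

\subsection{The fixed laws}\label{sec:fixed}

In this subsection, assume that $q$ is not hard and that no sort has a nontrivial
$\Gamma$-invariant partition. The second condition always holds for two-element
domains. Take $\Phi$ from Theorem~\ref{thm:decouple}.

Under a $\Gamma$-invariant law, the components of the coupling of a tuple $a$ with
one variable $x$ induce an invariant partition of the domain of $x$. Hence
\begin{equation}\label{eq:either}
\text{$x$ is a function of $a$, or the coupling of $a$ and $x$ is connected.}
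\end{equation}

Put $A_s=\supp p_s$, and write $A^V$ for the corresponding random product. Almost
surely $F(x)\in A_s$ for each given $x$ of sort $s$. A sort is \emph{frozen} if
$|A_s|=1$ almost surely.

A law $\nu$ is \emph{fixed} if $\Phi(\nu)=\nu$. Every output of $\Phi$ is fixed.
We realize a fixed law jointly with $p$ as $F(t)$, where $t$ has law $\nu$. A set
of unfrozen coordinates is \emph{free} if none of them is a function of the
others under $\nu$. A \emph{circuit} $C$ is a minimal set of unfrozen coordinates
that is not free. Let $\Sigma_C$ be the support of the marginal $\nu_C$.

\begin{lemma}[Circuit structure]\label{lem:circuits}
Let $\nu$ be fixed.
\begin{enumerate}[label=(\roman*)]
\item Given $p$, the coordinates of a free set and the frozen coordinates are
independent, with laws $p_s$.
\item On $\Sigma_C$, every coordinate $x$ is a function of the others. Almost
surely, every tuple in $A^{C-x}$ has a completion in $\Sigma_C\cap A^C$.
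\item Two fixed laws on $B^V$ are equal if each gives probability one to
$\Sigma_C$ for every circuit $C$ of the other.
\item Almost surely, $\Sigma_C\cap A^C$ is rectangular for every bipartition of
$C$: if it contains $(\alpha,\beta)$, $(\alpha',\beta)$, and $(\alpha,\beta')$,
then it contains $(\alpha',\beta')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:either} and \eqref{eq:decouple}, one coordinate at
a time.

For (ii), suppose that some coordinate of $C$ is not a function of the others.
The same argument makes all of $C$ independent given $p$. Some coordinate is a
function of the others, so it is constant given $p$. Its sort is then frozen, a
contradiction. The completion statement follows from (i) applied to $C-x$.

In (iii), the two laws have the same free sets. By (i), they agree on a maximal
free set together with the frozen coordinates. Each remaining coordinate forms a
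circuit with part of the free set. By (ii), it is the same function of the free
set under both laws.

In particular, a fixed law is determined by its support. So $\Phi$ has finitely
many values on each $B^V$. By Lemma~\ref{lem:cont}, $\Phi$ is constant on each
component class.

For (iv), view $\nu_C$ as a coupling of two nonempty tuples, and let $c$ denote
its component. Take copies $a,a'$ of the first tuple and $b,b'$ of the second, all
independent given $c$. This law is $\Gamma$-invariant. Each of the four cross pairs
is in the component class of $\nu_C$, so its image under $F$ has law $\nu_C$.

Delete one coordinate from each of $b,a',b'$. List the remaining coordinates in
the order $a,b,a',b'$. Under $\nu_C$, the component is a function of either tuple,
and all proper subsets of $C$ are free. Thus no listed coordinate of $b$, $a'$,
or $b'$ is a function of $c$ and the earlier coordinates of its own tuple. By
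conditional independence, and since $a$ is free, no listed coordinate is a
function of its predecessors.

By \eqref{eq:either} and \eqref{eq:decouple}, their images are independent given
$p$. With positive conditional probability, they agree with
$\alpha,\beta,\alpha',\beta'$. Part (ii) then forces $F(b)=\beta$,
$F(a')=\alpha'$, and $F(b')=\beta'$. Hence $(\alpha',\beta')\in\Sigma_C$.
\end{proof}

\subsection{Affine mixtures}

Let every domain be $\mathbb F_2$. For a set $Z$ of sorts, let $L_R$ be the affine
hull of the projection of $R$ to the coordinates with sorts outside $Z$. A set of
these coordinates is \emph{unconstrained} if $L_R$ projects onto all its values.

\begin{definition}[Affine mixture]\label{def:affine}
A Boolean template is an \emph{affine mixture} if there are a set $Z$ of sorts and
a random family $p=(p_s)$ of laws on $\mathbb F_2$ with the following properties.
For $s\in Z$, the law $p_s$ is a point mass. Every table is a mixture
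$\mu_R=\E\,\mu_R^p$, where $\mu_R^p$ has marginals $p_s$, projects into $L_R$, and
makes the coordinates of every unconstrained set independent.
\end{definition}

The law $\mu_R^p$ is unique when it exists. For each $Z$, the definition asks for
membership in the convex hull of a semialgebraic set. It is therefore decidable,
by the theorems of Carath\'eodory and Tarski.

\begin{theorem}[Boolean dichotomy]\label{thm:boolean}
If a Boolean template is not an affine mixture, the threshold $1$ is hard. If it
is an affine mixture, the following are equivalent for every instance $\X$:
\begin{enumerate}[label=(\alph*)]
\item $\NCF(\X)=1$;
\item $\ext(\X)=1$;
\item the solution space of the affine system imposing $L_R$ at every constraint
projects onto $L_R$ at every constraint.
\end{enumerate}
In that case Gaussian elimination decides noncontextuality.
\end{theorem}

\begin{proof}
Suppose that $1$ is not hard. Apply Section~\ref{sec:fixed} with $\Gamma$ trivial,
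and let $Z$ be the frozen sorts. Every table is fixed. Let $C$ be a circuit. By
Lemma~\ref{lem:circuits}(ii), $|\Sigma_C\cap A^C|=|A^{C-x}|$ for every $x\in C$. So
the sets $A_s$ along $C$ have equal size, and this size is two with positive
probability. Thus $\Sigma_C$ meets every edge of the cube $\mathbb F_2^C$ exactly
once, and is a parity class. An unconstrained set therefore contains no circuit.
By Lemma~\ref{lem:circuits}(i), conditioning on $p$ exhibits an affine mixture.

Now take an affine mixture. The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are
immediate. Assume (c) and fix $p$. For a variable $x$ of sort $s\notin Z$, put
$b_x=|1-2p_s(1)|$. Call $x$ \emph{fair} if $b_x=0$, \emph{constant} if $b_x=1$, and
\emph{biased} otherwise.

Each $L_R$ is defined by its equations of minimal support. None has just one
coordinate, since $\pi_s$ has full support. An equation with two coordinates
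forces equal values of $b_x$. In a longer one, proper subsets are independent
under $\mu_R^p$, so $b_x=\prod_{y\ne x}b_y$ for each of its coordinates $x$. They
are consequently all fair or all constant. The global system thus splits into
three systems on disjoint variables.

Give the constant variables, and those with sorts in $Z$, their prescribed values.
Choose a uniform solution of the fair system. The biased system consists of
equations $x=y$ and $x=y+1$. In each of its connected classes, sample one variable
from $p_s$ and propagate its value. Make all these choices independently.

The result solves the affine system and has marginals $p_s$. At a constraint,
choose a maximal unconstrained set. By (c), its fair variables are jointly uniform
and its biased variables lie in different classes. They are therefore
independent, and the constraint has law $\mu_R^p$. Averaging over $p$ proves (a).
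\end{proof}

\begin{example}[Noisy parity]
The uniform table on $x+y+z=0$ is an affine mixture, and so is the uniform table
on $\mathbb F_2^3$. Every proper rational convex combination of the two is hard as
a one-sorted template. Indeed, it has full support and pairwise independent
coordinates. A de Finetti representation would force $p$ to be uniform almost
surely, but the table is not uniform.
\end{example}

\section{Orbit packings under primitive symmetry}

An action is \emph{primitive} if it is transitive and preserves no nontrivial
partition. A \emph{support rounding} is an idempotent rounding $\Phi$ for which
$\Phi(\sigma)$ depends only on $\supp\sigma$. We first construct one and then use it.

\subsection{The rounding depends only on supports}

For an integer vector $\mathbf n$, write $|\mathbf n|$ for the sum of its entries.

\begin{lemma}[Functions of a sum]\label{lem:sum}
For all $m,M\ge1$ there are $L,P\ge1$ and $n_0\ge0$, with $n_0+P\le mL$, such that
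the following holds. Suppose that
$\zeta(|\mathbf n|)=g(f_1(\mathbf n),\dots,f_m(\mathbf n))$ on $\{0,\dots,L\}^m$,
where each $f_j$ takes at most $M$ values and ignores the $j$th coordinate. Then
$\zeta(n_0)=\zeta(n_0+P)$.
\end{lemma}

\begin{proof}
For $m=1$, take $L=P=1$ and $n_0=0$. Let $L',P',n_0'$ work for $m-1$. Take $Q$ from
(T3) for $m-1,L',M$, and put $n_0=mQ$, $P=Q!\,P'$, and $L=n_0+P$.

The function $f_m$ is constant on some set
$a+d\{0,\dots,L'\}^{m-1}\subseteq\{0,\dots,Q\}^{m-1}$. Apply induction on this set
for each value of the last coordinate. Since $|a|+dn_0'\le n_0$, we obtain
$\zeta(x)=\zeta(x+dP')$ for all $n_0\le x\le L$. Finally, $dP'$ divides $P$.
\end{proof}

\begin{theorem}[Support dependence]\label{thm:support}
If $\Gamma$ is primitive on each sort and $q$ is not hard, the rounding of
Theorem~\ref{thm:decouple} is a support rounding.
\end{theorem}

\begin{proof}
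We prove the following by induction on $m$, for all $V$. Let
$V=V_1\sqcup\dots\sqcup V_m$. If balanced laws $\sigma,\sigma'$ have the same
support and the same marginal on each part, then $\Phi(\sigma)=\Phi(\sigma')$.
Singleton parts give the theorem. The case $m=1$ is trivial.

Let $m\ge2$, and let $C$ be a circuit of $\Phi(\sigma)$. For a tuple $t$ of source
variables indexed by $V$, let $D(t)$ be the indicator of $F(t)_C\in\Sigma_C$. By
symmetry and Lemma~\ref{lem:circuits}(iii), it suffices to show that $D(t)=1$
almost surely when $t$ has law $\sigma'$.

Put $v=\sigma'-\sigma$ and $\sigma_u=\sigma+uv$. Let $u$ range over an open
interval containing $[0,1]$ on which all masses in the common support are at
least some $\kappa>0$.

\medskip\noindent
\emph{Small changes.} Suppose that $t,t'$ both have law $\sigma_u$, agree on one
part $V_j$, and satisfy $\Pr[t\ne t']<\kappa$. We claim that $D(t)=D(t')$ almost
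surely.

Let $\tau$ be their joint law. Obtain $\tau_0$ by subtracting $uv$ along the
diagonal. All diagonal masses on $\supp\sigma$ are positive before and after the
subtraction, so $\tau_0$ is a law with the same support. The measure $v$ has zero
marginal on each part. Hence $\tau$ and $\tau_0$ agree on each doubled part.

Delete the two copies of $V_j$ and apply induction. We may first adjoin any number
of independent source variables to one remaining part. These recover $p$ in the
limit. So the joint law of $p$ and the two output tuples outside $V_j$ is the same
for $\tau$ and $\tau_0$.

Under $\tau_0$, both input tuples have law $\sigma$ and agree on $V_j$. Their
outputs on $C\setminus V_j$ therefore have a common completion in
$\Sigma_C\cap A^C$. The same holds under $\tau$. By
Lemma~\ref{lem:circuits}(iv), the two outputs have the same set of completions in
$\Sigma_C\cap A^C$. Since $F(t)$ and $F(t')$ agree on $V_j$, the claim follows.

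\medskip\noindent
\emph{Rearrangements.} Call two points of $\supp\sigma$ adjacent if they agree on
some part. Suppose that $t,t'$ have law $\sigma_u$, and that $t(\omega)$ and
$t'(\omega)$ always lie in the same component of this graph. Decompose their joint
law into cycles. This transforms $t$ into $t'$ by finitely many exchanges of two
values in one component, each on two sets of equal and arbitrarily small measure.
Each exchange is a product of exchanges of adjacent values: use auxiliary sets
carrying the values along a path. These are small changes, so again $D(t)=D(t')$
almost surely.

\medskip\noindent
\emph{Changing the law.} Take $L,P,n_0$ from Lemma~\ref{lem:sum} with $M=|B^V|$.
Fix $u$ and a real $h$ of small absolute value. Split $\Omega$ into $m$ equal
pieces. On piece $j$, choose tuples with conditional laws $\sigma_{u+mhi}$, for
$0\le i\le L$, that all agree on $V_j$. This is possible because their marginals on
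$V_j$ coincide.

For $\mathbf n\in\{0,\dots,L\}^m$, form $t(\mathbf n)$ by using the tuple numbered
$n_j$ on piece $j$. Its law is $\sigma_{u+h|\mathbf n|}$, and its $V_j$ part ignores
$n_j$. Its component at each point of $\Omega$ does not depend on $\mathbf n$. Thus,
almost surely, $D(t(\mathbf n))$ depends only on $|\mathbf n|$.

Apply Lemma~\ref{lem:sum} with $f_j(\mathbf n)=F(t(\mathbf n))_{V_j}$. It shows that
$\Phi(\sigma_w)_C(\Sigma_C)$ is the same at $w=u+hn_0$ and at $w=u+h(n_0+P)$. Since
$u$ and the small number $h$ are arbitrary, this probability is locally constant
in $w$. It equals one at $w=0$, and hence at $w=1$.
\end{proof}

\subsection{The exact formula and the algorithm}

\begin{proposition}[Support roundings give tractability]\label{prop:algorithm}
Let $\Gamma$ be transitive on each sort, and suppose that there is a support
rounding $\Phi$ at threshold $q$. Then
\begin{equation}\label{eq:collapse}
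\NCF(\X)\ge q\quad\Longleftrightarrow\quad\ext(\X)\ge q,
\end{equation}
and these conditions are decidable in polynomial time.
\end{proposition}

\begin{proof}
By transitivity, every $\Gamma$-invariant law is balanced. Suppose that
$\ext(\X)\ge q$, and let $\sigma$ be uniform on $\Hom(\X,\B)$. Its marginal at $c$
has the same support as $\mu_c$ conditioned on $\Ext_c(\X)$. The latter law is
invariant and at most $\mu_c/q$. By (R1) and (R2), $\Phi(\sigma)$ is a $q$-solution.
This proves \eqref{eq:collapse}.

For a nonempty invariant $H\subseteq B^V$, let $H^\Phi$ be the support of the image
under $\Phi$ of the uniform law on $H$. Call $Q\subseteq R$ \emph{admissible} if
$Q^\Phi=Q$ and $\mu_R(Q)\ge q$. By idempotence, the solution just constructed has
admissible support at every constraint. Hence
\[
\NCF(\X)\ge q\quad\Longleftrightarrow\quad
\text{every $\Ext_c(\X)$ contains an admissible set.}
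\]
It remains to test $Q\subseteq\Ext_c(\X)$ for a fixed admissible $Q$.

\medskip\noindent
\emph{Random polymorphisms.} Let $\sigma_n$ be the law of the sorted map
$w\mapsto gw_i$ on $\bigsqcup_sB_s^n$, where $(g,i)$ is uniform in
$\Gamma\times[n]$. Let $f$ have law $\Phi(\sigma_n)$. Apply $f$ to the rows of a
matrix with $n$ columns. If the $\Gamma$-orbits of the columns have union $H$, then
the law of the output depends only on $H$ and has support $H^\Phi$.

We claim that $H\subseteq H'$ implies $H^\Phi\subseteq(H')^\Phi$. Let $t\in H^\Phi$
have probability $\varepsilon$. For large $n$, almost all matrices in $H^n$ contain
every element of $H$ as a column. So some $f$ in the support of $\Phi(\sigma_n)$
sends at least an $\varepsilon/2$ fraction of $H^n$ to $t$. By (T4), it sends a
subspace of dimension $|H'|$ to $t$.

Substitute the elements of $H'$ for the wildcards. The set $H$ projects onto each
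domain. So each row of the resulting matrix is the corresponding row of some matrix
in the subspace. Thus $f$ still outputs $t$, and $t\in(H')^\Phi$.

By (R2), $R^\Phi\subseteq R$. The claim now shows that, for every $n$, each map in
the support of $\Phi(\sigma_n)$ is a homomorphism $\B^n\to\B$.

\medskip\noindent
\emph{The extension test.} Put $n=|Q|$. Let $a=(a_1,\dots,a_r)$ be the rows of a
matrix whose columns list $Q$. Then $Q\subseteq\Ext_c(\X)$ exactly when some
homomorphism $\X\to\B^n$ sends the scope of $c$ to $a$. By (T5), it suffices to find
a polymorphism of $\B^n$ that satisfies the identity there and fixes every $a_i$.

View $f$, of law $\Phi(\sigma_{6n})$, as a map $(\B^n)^6\to\B$. Put
\[
f_1(x,y,z)=f(x,y,x,z,y,z),\qquad f_2(x,y,z)=f(y,x,z,x,z,y).
\]
Under the input law $\sigma_{6n}$, these maps send $(x_1,x_2,x_3)$ to $g(x_u)_i$ and
$g(x_v)_i$. Here $(g,i)$ is uniform, and $(u,v)$ is a uniform pair of distinct
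elements of $[3]$. Making $u,v$ independent preserves the marginals and the
components of this coupling. The rounding has finitely many values on each $B^V$.
By Lemma~\ref{lem:cont}, this change leaves the output law unchanged.

Consequently, $f_1,f_2$ begin arbitrarily long exchangeable sequences whose terms
have a common diagonal $d(x)=f_1(x,x,x)$. In a long enough sequence, two terms
coincide. The tuple $d(a)$ has support $Q^\Phi=Q$. By exchangeability,
\[
\Pr[f_1=f_2,\ d(a)=t]>0\qquad(t\in Q).
\]
Choose a realization $f^{(t)}$ in each of these events. The map
$(f^{(t)})_{t\in Q}:(\B^n)^6\to\B^n$ is the required polymorphism.
\end{proof}

\begin{theorem}[Threshold dichotomy]\label{thm:primitive}
Let the tables of a template be invariant under a group primitive on each sort,
and let $q\in(0,1]$ be rational. If a support rounding exists at $q$, then
\eqref{eq:collapse} holds and $\NCF\ge q$ is decidable in polynomial time.
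Otherwise $q$ is hard, and deciding $\NCF\ge q$ is NP-complete.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:support} and Proposition~\ref{prop:algorithm}.
\end{proof}

\begin{corollary}[Value dichotomy]\label{cor:value}
For such a template, either $\NCF$ is NP-hard to approximate within some positive
additive constant, or it is computable in polynomial time and
\[
\boxed{\NCF(\X)=\min_c\mu_c(\Ext_c(\X))}
\]
for every instance.
\end{corollary}

\begin{proof}
A hard threshold gives the first alternative. Suppose that none is hard. If
$\ext(\X)>0$, apply \eqref{eq:collapse} with $q=\ext(\X)$. If $\ext(\X)=0$, both
sides vanish. The value belongs to the fixed finite set of numbers $\mu_R(Q)$ with
$Q\subseteq R$. Finitely many threshold tests therefore determine it.
\end{proof}

\begin{corollary}[One witness suffices]\label{cor:witness}
Let a template be Boolean, or have primitive symmetry on each sort, or be
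one-sorted with strictly positive tables. If one instance is contextual but not
logically contextual, then for some $\delta>0$ it is NP-hard to distinguish $\CF=0$
from $\CF\ge\delta$.
\end{corollary}

\begin{proof}
In the tractable cases of Theorems~\ref{thm:positive}, \ref{thm:boolean},
and~\ref{thm:primitive} at $q=1$, the equality $\ext(\X)=1$ implies $\NCF(\X)=1$.
\end{proof}

\section{Scope, open problems, and conclusion}

The gaps come from compactness and are not explicit. The reductions do not bound
the number of occurrences of a variable. Without symmetry we classify only the
threshold $1$. The Boolean criterion is decidable, but we do not show that the
existence of a support rounding is decidable.

\begin{openproblem}[Imprimitive symmetry]
Does Theorem~\ref{thm:primitive} hold for every group transitive on each sort?
Theorem~\ref{thm:alternative} and Proposition~\ref{prop:algorithm} already hold in
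that generality. The missing part is a decoupling and circuit theory for couplings
that determine a proper quotient of a domain.
\end{openproblem}

\begin{openproblem}[Arbitrary templates]
Does Corollary~\ref{cor:witness} hold for every finite balanced template?
\end{openproblem}

In the three classes considered here, and unless $\mathsf P=\mathsf{NP}$, a
template has an efficient noncontextuality test only if all its contextual
instances are logically contextual. Under primitive symmetry, an efficiently
computable contextual fraction is always the largest probability that one table
assigns to its nonextendable events.

\begin{thebibliography}{99}\small
\bibitem{ABM} S.~Abramsky, R.~S.~Barbosa, and S.~Mansfield. Contextual fraction as a
measure of contextuality. \emph{Phys. Rev. Lett.} 119:050504, 2017.
\bibitem{AB} S.~Abramsky and A.~Brandenburger. The sheaf-theoretic structure of
non-locality and contextuality. \emph{New J. Phys.} 13:113036, 2011.
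\bibitem{Hardy} L.~Hardy. Nonlocality for two particles without inequalities for
almost all entangled states. \emph{Phys. Rev. Lett.} 71:1665--1668, 1993.
\bibitem{Pitowsky} I.~Pitowsky. Correlation polytopes: their geometry and
complexity. \emph{Math. Program.} 50:395--414, 1991.
\bibitem{Schaefer} T.~J.~Schaefer. The complexity of satisfiability problems.
\emph{STOC}, 1978.
\bibitem{Katende} R.~Katende. Contextual fraction beyond satisfiability: pure NAE
completeness, exact orbit packings, and width barriers. arXiv:2609.20281, 2026.
\bibitem{Gain} R.~Katende. Contextual fraction on permutation gain graphs: exact
algorithms, query lower bounds, and dynamic maintenance. arXiv:2607.16037, 2026.
\bibitem{Petrank} E.~Petrank. The hardness of approximation: gap location.
\emph{Comput. Complexity} 4:133--157, 1994.
\bibitem{Ellis} R.~Ellis. Distal transformation groups. \emph{Pacific J. Math.}
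8:401--405, 1958.
\bibitem{GRS} R.~L.~Graham, B.~L.~Rothschild, and J.~H.~Spencer. \emph{Ramsey
Theory}, second edition. Wiley, 1990.
\bibitem{FK} H.~Furstenberg and Y.~Katznelson. A density version of the
Hales--Jewett theorem. \emph{J. Anal. Math.} 57:64--119, 1991.
\bibitem{Polymath} D.~H.~J.~Polymath. A new proof of the density Hales--Jewett
theorem. \emph{Ann. of Math.} 175:1283--1327, 2012.
\bibitem{Bulatov} A.~A.~Bulatov. A dichotomy theorem for nonuniform CSPs.
\emph{FOCS}, 2017.
\bibitem{Zhuk} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}
67(5):30, 2020.
\bibitem{Siggers} M.~H.~Siggers. A strong Mal'cev condition for locally finite
varieties omitting the unary type. \emph{Algebra Universalis} 64:15--20, 2010.
\bibitem{AGK} S.~Abramsky, G.~Gottlob, and P.~G.~Kolaitis. Robust constraint
satisfaction and local hidden variables in quantum mechanics. \emph{IJCAI}, 2013.
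\bibitem{HamJackson} L.~Ham and M.~Jackson. All or nothing: toward a promise problem
dichotomy for constraint problems. \emph{CP}, 2017.
\bibitem{TZ} J.~Thapper and S.~\v{Z}ivn\'y. The complexity of finite-valued CSPs.
\emph{J. ACM} 63(4):37, 2016.
\bibitem{BP} M.~Bodirsky and M.~Pinsker. Canonical functions: a proof via
topological dynamics. \emph{Contrib. Discrete Math.} 16(2), 2021.
\bibitem{KS} G.~Kun and M.~Szegedy. A new line of attack on the dichotomy
conjecture. \emph{European J. Combin.} 52:338--367, 2016.
\bibitem{BCR} J.~Brown-Cohen and P.~Raghavendra. Correlation decay and tractability
of CSPs. \emph{ICALP}, 2016.
\bibitem{Neretin} Yu.~A.~Neretin. Categories of bistochastic measures, and
representations of some infinite-dimensional groups. \emph{Mat. Sb.} 183(2), 1992.
\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al. Algebraic
approach to promise constraint satisfaction. \emph{J. ACM} 68(4):28, 2021.
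\bibitem{GMW} O.~Goldreich, S.~Micali, and A.~Wigderson. Proofs that yield nothing
but their validity. \emph{J. ACM} 38(3), 1991.
\bibitem{FKN} E.~Friedgut, G.~Kalai, and A.~Naor. Boolean functions whose Fourier
transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}
29:427--437, 2002.
\bibitem{CFL} A.~K.~Chandra, M.~L.~Furst, and R.~J.~Lipton. Multi-party protocols.
\emph{STOC}, 1983.
\bibitem{CKKSTT} A.~Chattopadhyay, A.~Krebs, M.~Kouck\'y, M.~Szegedy, P.~Tesson, and
D.~Th\'erien. Languages with bounded multiparty communication complexity.
\emph{STACS}, 2007.
\bibitem{OpenAI} OpenAI. Hardness of finding large independent sets in
three-colorable graphs. Preprint, \texttt{github.com/openai/math}, September 2026.
\end{thebibliography}
\end{document}
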